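# Truthful Bandit Mechanisms with One or Two Coin Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pay-per-click auctions with unknown click-through rates, deterministic truthful mechanisms have regret of order $T^{2/3}$. Babaioff, Kleinberg and Slivkins reduced this to $\tilde O(\sqrt T)$ by rescaling each bid with a continuous random variable. We determine how much randomness this improvement needs.

We consider normalized mechanisms that are truthful for every realization of the clicks, in expectation over their own coins, and we measure regret under stochastic clicks. If coins may be biased, then for every fixed number $n\ge2$ of agents the optimal regret is $\tilde\Theta(T^{6/11})$ with one toss and $\tilde\Theta(\sqrt T)$ with two. The two-coin mechanism is individually rational in every execution. The one-coin mechanism is individually rational in expectation over its coin. If coins must be fair, the optimal regret with at most $r$ tosses is $\tilde\Theta(\sqrt{nT}+2^{-r/3}n^{1/3}T^{2/3})$ for all $2\le n\le T$.

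## 1. Introduction

A truthful price depends on what an agent would have received with a lower bid. In a multi-armed bandit (MAB) auction, a lower bid would have led to different ads being shown, and the mechanism never learns whether those ads would have been clicked. This forces regret of order $T^{2/3}$ on deterministic mechanisms [Babaioff et al. 2014; Devanur and Kakade 2009].

Babaioff, Kleinberg and Slivkins [2015] showed that randomization removes the obstacle. Their mechanism is *ex-post truthful*: truthful for every click realization, in expectation over its own randomness. Its regret is $O(\sqrt{nT\log T})$, which is nearly optimal even without incentives. This gives an unconditional separation between randomized and deterministic mechanisms.

Their mechanism estimates the integral in Myerson's payment formula at a point drawn from a continuous distribution. Bids are real numbers and truthfulness is exact, so it is not clear that any finite number of coin tosses can replace this draw. We ask how far the separation can be strengthened by limiting the tosses.

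All results below concern ex-post truthful mechanisms that are *ex-post normalized*: for every click realization, an agent's expected payment lies between zero and her expected reported value. Bids lie in $(0,1]$, and regret refers to stochastic clicks. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

### 1.1 Biased coins

**Our contributions.** We find the optimal exponent of $T$ for every number of tosses.

**Theorem 1.1.** *Fix $n\ge2$. Among ex-post truthful, ex-post normalized mechanisms that toss at most $r$ coins of arbitrary bias, the optimal regret is as follows.*

| Tosses | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| Regret | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(T^{6/11})$ | $\tilde\Theta(T^{1/2})$ |

The first column is the deterministic rate of Babaioff et al. [2014]. The new parts are both bounds for one toss and the mechanism for two.

The two-coin mechanism picks one of four deterministic procedures, whatever the values of $n$ and $T$. It has the same worst-case and gap-dependent regret bounds as the mechanism of Babaioff et al. [2015]. Like theirs, it never charges an agent more than her reported value for the clicks she receives. Our one-coin mechanism has this last property only in expectation over the coin.

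### 1.2 Fair coins

**Our contributions.** The bias is essential. With fair coins the regret falls gradually, by a factor of $2^{1/3}$ per toss.

**Theorem 1.2.** *For all $2\le n\le T$ and $r\ge0$, the optimal regret of ex-post truthful, ex-post normalized mechanisms that toss at most $r$ fair coins is*
$$\tilde\Theta\big(\sqrt{nT}+2^{-r/3}n^{1/3}T^{2/3}\big).$$

Thus $\frac12\log_2(T/n)$ fair tosses, up to an additive $O(\log\log T)$, are necessary and sufficient for regret $\tilde O(\sqrt{nT})$.

### 1.3 Map of the paper

Section 2 discusses related work, and Section 3 defines the model. Section 4 gives the two-coin mechanism and its fair-coin version. Section 5 gives the one-coin mechanism. Section 6 proves the lower bounds and completes both theorems. Section 7 lists open questions.

## 2. Related work

MAB mechanisms were introduced by Babaioff, Sharma and Slivkins [2014] and by Devanur and Kakade [2009], who studied welfare and revenue respectively. The former prove the deterministic lower bound for welfare, under additional assumptions when $n>2$. They extend it to distributions over "exploration-separated" rules. These bounds do not cover our setting, where the procedures being mixed need not be truthful themselves. Our Lemma 6.1 adapts their observation that a payment cannot react to an unobserved click.

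The closest work is Babaioff et al. [2015]. We borrow three of its devices:

- each round has a designated agent, and only designated rounds supply statistics;
- confidence intervals are nested over time;
- a rare event carries a rebate scaled by its inverse probability.

Random payments with the correct expectation appear earlier in Archer et al. [2004]. Wilkens and Sivan [2012] prove that the transformation of Babaioff et al. [2015] is worst-case optimal in its tradeoff between payment variance and performance. Hu and Simchi-Levi [2026] obtain $\tilde O(\sqrt{nT})$ regret for adversarial clicks, using that transformation for payments. We know of no earlier ex-post truthful, normalized mechanism that beats the exponent $2/3$ with a constant number of tosses.

Online algorithms with few random bits are called *barely random* [Reingold et al. 1994; Cosson and Massoulié 2024]. In that literature randomness protects against an adversarial input, whereas here it is needed only for payments. Our consistency test for estimates resembles the method of Lepski [1990]. Our lower bounds use the relative entropy technique of Auer et al. [2002].

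## 3. Preliminaries

**MAB mechanisms.** There are $n$ agents and $T$ rounds, with $2\le n\le T$. Agent $i$ has a private value per click in $(0,1]$ and submits a bid $b_i\in(0,1]$. A *click realization* is a table $\rho\in\{0,1\}^{n\times T}$. In round $t$ the mechanism shows one agent $i(t)$ and observes $\rho_{i(t)}(t)$. Payments are assigned at the end, using only the bids, the observations and the coins. Utilities are quasi-linear.

Let $\mathcal A_i(b;\rho)$ and $\mathcal P_i(b;\rho)$ be agent $i$'s number of clicks and payment, in expectation over the coins. A mechanism is:

- *ex-post truthful* if, for every $\rho$ and $b_{-i}$, bidding her value maximizes agent $i$'s expected utility;
- *ex-post normalized* if $0\le\mathcal P_i(b;\rho)\le b_i\mathcal A_i(b;\rho)$ for all $i,b,\rho$;
- *universally ex-post individually rational* if no execution charges an agent more than her bid times her clicks.

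We call a mechanism *admissible* if it has the first two properties.

**Theorem 3.1** [Myerson 1981; Archer and Tardos 2001]. *A mechanism is admissible if and only if, for all $i,b,\rho$, the function $\mathcal A_i(b;\rho)$ is non-decreasing in $b_i$ and*
$$\mathcal P_i(b;\rho)=b_i\,\mathcal A_i(b;\rho)-\int_0^{b_i}\mathcal A_i(b_{-i},u;\rho)\,du. \tag{1}$$

**Regret.** In the stochastic setting the entries of $\rho$ are independent, and those in row $i$ have mean $\mu_i$. The *loss* of round $t$ is $\max_i b_i\mu_i-b_{i(t)}\mu_{i(t)}$. *Regret* is the expected total loss, in the worst case over $b$ and $\mu$. The *$\delta$-gap regret* takes the worst case only over instances where the largest $b_i\mu_i$ exceeds all others by at least $\delta$.

We use two known bounds. Every allocation rule has regret $\Omega(\sqrt{nT})$ [Auer et al. 2002]. There is a deterministic admissible mechanism with regret $\tilde O(n^{1/3}T^{2/3})$ [Babaioff et al. 2014].

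**Coins and branches.** An *$r$-coin mechanism* tosses at most $r$ coins in each execution and is otherwise deterministic. The time and bias of a toss may depend on everything seen so far. Fixing the outcomes of the tosses gives a deterministic procedure, called a *branch*. Our constructions toss their coins at the start and select branch $s$ with a fixed probability $\pi_s$.

A branch is *pointwise monotone* if, for every $\rho$, an agent shown in round $t$ is still shown in that round after raising her bid. Her *critical bid* $\kappa_t^s$ is then the infimum of the bids with which branch $s$ shows her in round $t$. Applying (1) to each branch and round gives the following.

**Corollary 3.2.** *Suppose the probabilities $\pi_s$ are fixed and all branches are pointwise monotone. The mechanism is admissible if, for all $i,b,\rho$,*
$$\mathcal P_i(b;\rho)=\sum_s\pi_s\sum_{t:\ s\text{ shows }i}\rho_i(t)\,\kappa^s_t .$$

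**Conventions.** Rounds are grouped into *blocks* of $n$, and agent $l$ *owns* the $l$-th round of each block. Every schedule stops at round $T$.

A *score* is a number attached to an agent, such as her bid times a confidence bound. Ties between scores of different agents go to the smaller index, and strict inequalities between such scores are read with this rule.

Set $\lambda=\sqrt{2\ln T}$. Each construction uses at most $T$ averages of independent clicks. The *clean event* is that every such average, of $m$ clicks of agent $i$, lies within $\lambda/\sqrt m$ of $\mu_i$. By Hoeffding's inequality it fails with probability at most $2T^{-3}$, which adds $O(1)$ to the regret.

## 4. A mechanism with two coins

We begin with an informal description. Color the rounds $1,2,3$. The winner of a round of color $p$ will depend only on data from the other two colors. A rare branch $p$ explores in all rounds of those two colors. It can therefore price every round of color $p$ exactly. A fourth branch, taken almost always, just shows the winners.

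The difficulty is that this fourth branch must be able to identify the winners. It stops observing agents who fall behind, so their later clicks must be irrelevant in all three colors. This must hold for every click realization, including those where the colors disagree completely.

Three colors make this possible because any two rare branches share a color of data. As long as both find their own data consistent, their estimates are close. A branch that finds an inconsistency freezes its estimate.

### 4.1 Three families of intervals

Fix a parameter $M\in\{1,2,\dots\}\cup\{\infty\}$. For $1\le j\le M$, *level* $j$ consists of $81^j$ blocks of each color. If $M$ is finite, all remaining rounds form level $M+1$ and have color 1. Statistics refer only to completed levels $j\le M$. Put $\varepsilon_j=\lambda 9^{-j}$.

Fix an agent $l$ and omit her index. Let $y^c(j)$ be the average of $\rho_l(t)$ over the rounds of level $j$ and color $c$ that she owns. This is defined from the full table, whether or not those clicks are observed.

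For a color $p$, let $\tau^p$ be the largest $j\ge0$ such that
$$|y^c(k)-y^{c'}(h)|\le2\varepsilon_h\qquad\text{for all }1\le h\le k\le j\text{ and all }c,c'\ne p .$$
Let $z^p(j)=y^c(j)$, where $c$ is the smallest color other than $p$. For $j\ge1$, let $\mathrm{Wide}^p(j)$ and $\mathrm{Core}^p(j)$ be the sets of points of $[0,1]$ within $9\varepsilon_j$ and $5\varepsilon_j$ of $z^p(j)$, respectively. For $j=0$ both are $[0,1]$. Define
$$I^p(j)=[L^p(j),U^p(j)]=\begin{cases}\mathrm{Wide}^p(j)&\text{if }j\le\tau^p,\\ \mathrm{Core}^p(\tau^p)&\text{if }j>\tau^p.\end{cases}$$
Both $I^p(j)$ and $\min\{j,\tau^p\}$ depend only on data of levels at most $j$ and colors other than $p$.

**Lemma 4.1.** *For every click realization, every agent and all colors $p,p'$:*

*(a) $I^p(j+1)\subseteq I^p(j)$.*

*(b) If $\tau^{p'}\ge j$, then $I^{p'}(k)\subseteq I^p(j)$ for all $k>j$.*

*(c) $I^p(j)$ and $I^{p'}(j')$ intersect, for all $j,j'$.*

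*Proof.* Let $1\le h\le\tau^p$ and $h\le k\le\tau^{p'}$. Pick a color $c\notin\{p,p'\}$. Both $z^p(h)$ and $z^{p'}(k)$ are within $2\varepsilon_h$ of $y^c(h)$, so
$$|z^{p'}(k)-z^p(h)|\le4\varepsilon_h. \tag{2}$$
Since $9\varepsilon_{h+1}=\varepsilon_h$, for $h\le\tau^p$ we obtain
$$\mathrm{Core}^{p'}(h)\subseteq\mathrm{Wide}^p(h)\quad\text{if }h\le\tau^{p'}, \tag{3}$$
$$\mathrm{Wide}^{p'}(h+1)\subseteq\mathrm{Core}^p(h)\quad\text{if }h+1\le\tau^{p'}. \tag{4}$$
Both inclusions are trivial for $h=0$. Taking $p'=p$ gives (a).

For (b), note that $I^{p'}(k)\subseteq I^{p'}(j+1)\subseteq\mathrm{Core}^{p'}(j)$. If $\tau^p\ge j$, apply (3). Otherwise let $h=\tau^p<j$. Then (a) and (4) give
$$I^{p'}(k)\subseteq\mathrm{Wide}^{p'}(h+1)\subseteq\mathrm{Core}^p(h)=I^p(j).$$

For (c), the two intervals contain $\mathrm{Core}^p(h)$ and $\mathrm{Core}^{p'}(k)$ for some $h\le\tau^p$ and $k\le\tau^{p'}$. By symmetry assume $h\le k$. If $h=0$ there is nothing to prove. Otherwise both contain $z^{p'}(k)$, by (2). ∎

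### 4.2 The allocation rule

**Definition 4.2.** Consider a round of level $k+1$ and color $p$, with owner $o$. Omit the superscript $p$. An agent $m\ne o$ *beats* another agent $m'$ if
$$b_mL_m(k)>\begin{cases}b_{m'}L_{m'}(k)&\text{when }m'\ne o\text{ and }\tau_m,\tau_{m'}\ge k,\\ b_{m'}U_{m'}\big(\min\{k,\tau_m+1\}\big)&\text{otherwise.}\end{cases} \tag{5}$$
A non-owner who beats all other agents is the *winner* of the round. If there is no such agent, the owner is the winner.

In either case of (5), beating $m'$ implies $b_mL_m(k)>b_{m'}L_{m'}(k)$. So the winner is unique. The intervals do not depend on the bids. Hence a winning non-owner still wins after raising her bid, and an owner who raises her bid becomes harder to beat. The rule is therefore pointwise monotone.

The next lemma is the main step.

**Lemma 4.3.** *Fix the bids. Suppose agent $l$ does not win some round that she owns in level $j+1$. Then changing her row of $\rho$ in levels above $j$ changes no winner.*

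*Proof.* Let that round have color $p$ and winner $i$. By (5) and Lemma 4.1(a),
$$S:=b_iL^p_i(j)>b_lU^p_l(j). \tag{6}$$
The change affects neither (6) nor the winners in levels up to $j+1$. Consider a round of level $k+1$, with $k>j$, and color $p'$. Symbols without a superscript refer to $p'$.

Whether $\tau_l<j$ is decided by levels at most $j$. If $\tau_l<j$, then these levels also decide $\tau_l$ and all intervals $I_l(\cdot)$, and we are done. So assume $\tau_l\ge j$. By Lemma 4.1(b) and (6), whatever her later clicks are,
$$b_lU_l(h)<S\qquad\text{for all }h>j. \tag{7}$$

We also claim that
$$\text{every agent }m\text{ who beats }i\text{ has }b_mL_m(k)>S. \tag{8}$$
In the first case of (5) we have $\tau_i\ge k$, so $L_i(k)\ge L^p_i(j)$ by Lemma 4.1(b). In the second case, every $U_i(h)$ is at least $L_i^p(j)$ by Lemma 4.1(c). This proves (8).

By (7) and (8), agent $l$ cannot beat $i$, so she cannot win as a non-owner. Now take a non-owner $m\ne l$. Only her comparison with $l$ involves row $l$.

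- If $\tau_m<j$, that comparison uses $U_l(\tau_m+1)$. This number is decided by levels at most $j$.
- If $\tau_m\ge j$, the right side of (5) for $m'=l$ is below $S$ in both cases, by (7). Suppose $m$ beats all agents other than $l$. Then $b_mL_m(k)\ge S$, by (8) if $m\ne i$ and by Lemma 4.1(b) if $m=i$. So she beats $l$ as well.

Thus the change does not affect whether any non-owner wins. ∎

**Corollary 4.4.** *A procedure that shows the owner in every round the owner wins can compute all winners online, by recording unobserved clicks as zeros.*

*Proof.* Suppose the procedure has done so through level $k$. An entry in a round owned by $l$ is missing only if $l$ lost that round. Replace the missing entries by zeros, one agent at a time, applying Lemma 4.3 at the first level in which that agent lost an owned round. No replacement changes any winner, so the lemma still applies to the next agent. The winners of level $k+1$ depend only on the resulting entries of levels at most $k$. ∎

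### 4.3 The mechanism

> **Mechanism 1.** Parameters: $M$ and positive probabilities $\pi_0,\pi_1,\pi_2,\pi_3$.
>
> 1. Select branch $s\in\{0,1,2,3\}$ with probability $\pi_s$.
> 2. Branch $p\ge1$ *explores* in all rounds of levels at most $M$ whose color is not $p$. There it shows the owner and charges nothing.
> 3. In all other cases a branch shows the winner $i$ and charges $b_i$ per click. Let $F_t$ be the total probability of the branches that do not explore in round $t$.
> 4. In a round $t$ of color $p$, branch $p$ also refunds $F_t(b_i-\kappa_t)/\pi_p$ per click. Here $\kappa_t$ is the winner's critical bid under Definition 4.2.

**Theorem 4.5.** *Mechanism 1 is admissible and universally ex-post individually rational. With suitable parameters:*

*(a) It tosses two biased coins, and has regret $O(\sqrt{nT\log T})$ and $\delta$-gap regret $O(\frac n\delta\log T)$.*

*(b) For any $r\ge2$, it tosses $r$ fair coins and has regret $O\big((\sqrt{nT}+2^{-r/3}n^{1/3}T^{2/3})\sqrt{\log T}\big)$.*

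Two remarks precede the proof.

- As in Babaioff et al. [2015], the rare rebates are large. We make no claim about their variance.
- The allocation depends only on ratios of bids, so the mechanism does not need to know an upper bound on them.

*Proof.* Every branch can compute the winners, by Corollary 4.4. Branch $p\ge1$ observes every average $y^c_l(j)$ with $c\ne p$. It can therefore evaluate Definition 4.2 in rounds of color $p$ for any bid vector, and so it knows $\kappa_t$.

Each branch is pointwise monotone. Its critical bid is $0$ when it explores and $\kappa_t$ otherwise. The expected charge per click to the winner of round $t$ is $F_tb_i-F_t(b_i-\kappa_t)=F_t\kappa_t$. Corollary 3.2 gives admissibility. Refunds are non-negative, so no click ever costs more than the bid.

On the clean event all consistency tests pass, and both endpoints of $I^p_i(j)$ are within $10\varepsilon_j$ of $\mu_i$. The winner in level $j+1$ then has the largest score, where the owner is scored by her upper endpoint and the others by their lower endpoints. Showing the winner loses at most $20\varepsilon_j$.

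A level $j+1\le M$ thus loses $O(n\lambda9^j)$ in total, and it is reached only if $n81^j\le T$. These levels together lose $O(\lambda\sqrt{nT})$. On an instance with gap $\delta$, only levels with $20\varepsilon_j\ge\delta$ lose anything, and their total is $O(n\lambda^2/\delta)$.

For (a), take $M=\infty$ and toss two coins that land heads with probability $1/T$. Two tails select branch 0, and the other three outcomes select branches $1,2,3$. Those branches have total probability at most $2/T$ and add at most 2 to the regret.

For (b), take $\pi_1=\pi_2=\pi_3=2^{-r}$. Exploration adds $O(2^{-r}n81^M)$ to the regret, and level $M+1$ adds $O(T\lambda9^{-M})$. Choose the least $M\ge1$ with $81^M\ge(2^rT/n)^{2/3}$. ∎

## 5. A mechanism with one coin

With one coin there is a common branch and a single rare branch. When the rare branch explores, it misses the winner's click, so the common branch must price that click alone. But the common branch has only rough estimates of the losing agents.

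Our solution is to let the common branch cycle through a grid of guesses and charge according to the current guess. The rare branch has better estimates and knows which guess is nearly right. It explores only when that guess comes up. In all other rounds it sees the winner's click and corrects the charge.

### 5.1 The allocation rule

Let $q=\lceil(T/n)^{1/11}\rceil$, so there are at most $q^{11}$ blocks. Let $\eta=\lambda q^{-4}$. As before, averages are defined from the full table, over the rounds an agent owns.

**Phase 1** has $q^6$ blocks, and the owner wins each round. Let $[L_l,U_l]$ be the set of points of $[0,1]$ within $\lambda q^{-3}$ of agent $l$'s average.

**Phase 2** has $q^8$ blocks. The owner $l$ has score $b_lU_l+3\eta$, every other agent $i$ has score $b_iL_i$, and the highest score wins. Let $y'_l$ be agent $l$'s average in this phase. Let $L'_l$ and $U'_l$ be the projections of $y'_l-\eta$ and $y'_l+\eta$ onto $[L_l,U_l]$.

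**Phase 3** consists of *cycles* of $q$ blocks. The guesses for agent $l$ are
$$\varphi_l(a)=L_l+\tfrac aq(U_l-L_l),\qquad a=1,\dots,q .$$
Let $a_l$ be the least $a$ with $\varphi_l(a)\ge U'_l$, and put $V_l=\varphi_l(a_l)$. For every click realization,
$$L_l\le L'_l\le U'_l\le V_l\le U_l,\qquad U'_l-L'_l\le2\eta,\qquad V_l-U'_l\le2\eta. \tag{9}$$

The round that $l$ owns in block $a_l$ of each cycle is her *sampling round*. Let $w_l$ be her average over the sampling rounds of earlier cycles, projected onto $[L'_l,U'_l]$. In the first cycle put $w_l=L'_l$. Rank the agents by $b_iw_i$, and call the top agent the *leader*. Define
$$D_l=\{i\ne l:\ b_iL'_i>b_lV_l\}.$$
A sampling round of $l$ is won by $l$ if $D_l$ is empty, and otherwise by the top-ranked member of $D_l$. Every other round is won by the leader.

This rule is pointwise monotone. Indeed, the estimates and the positions of the sampling rounds do not depend on the bids. Raising $b_l$ can only shrink $D_l$, and for $i\ne l$ the set $D_l\setminus\{i\}$ does not depend on $b_i$.

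We will use the following consequence of (9):
$$\text{if }i\in D_m,\text{ then }i\text{ outranks }m\text{ and belongs to every }D_l\text{ that contains }m. \tag{10}$$

### 5.2 The mechanism

Consider a Phase 3 round $t$ in block $a$ of its cycle, with owner $l$ and winner $i$. Define the *guessed price* by $\hat\kappa_t=0$ if $i=l$, and otherwise by
$$\hat\kappa_t=\inf\big(\{u\in(0,1]:uL'_i>b_l\varphi_l(a)\}\cup\{1\}\big).$$

> **Mechanism 2.** Select branch 1 with probability $\pi_1=1/T$, and branch 0 with probability $\pi_0=1-\pi_1$.
>
> - **Branch 0** always shows the winner. Per click, it charges $\kappa^0_t$ in Phases 1 and 2, and $\hat\kappa_t$ in Phase 3.
> - **Branch 1** shows the owner throughout Phases 1 and 2, and in the sampling rounds of agents $l$ with $|D_l|\le1$. Otherwise it shows the winner. It charges $\kappa_t^1$ per click. In Phase 3 rounds where both branches show the same agent, it adds $(\pi_0/\pi_1)(\kappa^0_t-\hat\kappa_t)$ per click.

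Branch 1 is also pointwise monotone. In a sampling round it shows the owner $l$ exactly when $|D_l|\le1$. It shows a non-owner $i$ exactly when $i$ wins and $D_l\setminus\{i\}\neq\emptyset$. Each condition survives an increase in the bid of the agent shown.

**Lemma 5.1.** *Each branch can compute its allocation and charges from its own observations.*

*Proof.* Phases 1 and 2 use only Phase 1 data, which both branches observe. Consider Phase 3.

*Branch 0.* Call $l$ *dropped* if she loses her own rounds in Phase 2, and *active* if $D_l=\emptyset$. By (9), dropped agents are inactive. By (10), every Phase 3 winner is active.

The branch knows $L'_l,U'_l,V_l,a_l$ for all agents who are not dropped. The agent maximizing $b_iL'_i$ is active, so she is one of them. She belongs to every non-empty $D_l$, so the branch can tell which agents are active. Active agents win all their sampling rounds, so the branch knows their values $w_i$. It can therefore find the leader, and the winner of any round whose owner is not dropped.

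If the owner $l$ is dropped, the branch does not know whether the round is a sampling round. However, some agent $i$ has $b_iL_i\ge b_lU_l+3\eta$. The leader $m$ then satisfies
$$b_mL'_m\ge b_mw_m-2\eta\ge b_iL_i-2\eta>b_lU_l\ge b_lV_l .$$
So $m\in D_l$, and she wins either type of round. Finally, $\hat\kappa_t$ uses only Phase 1 data and the value $L'_i$ of the winner.

*Branch 1.* This branch knows $L'_l,U'_l,V_l,a_l,D_l$ for every agent, and it knows $w_m$ whenever $|D_m|\le1$. By (10), an agent with $|D_m|\ge2$ is not among the two top-ranked agents, either overall or within any $D_l$. So the branch knows the top two agents and their scores in each of these sets.

These data determine the winner. They also determine $\hat\kappa_t$ and both critical bids, which involve only thresholds for membership in $D_l$ and the score of the winner's best rival. ∎

**Theorem 5.2.** *Mechanism 2 tosses one coin, is admissible, and has regret $O(n^{5/11}T^{6/11}\sqrt{\log T})$.*

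*Proof.* We apply Corollary 3.2. In Phases 1 and 2 each branch charges its own critical bid. In a Phase 3 round where the branches agree, the expected charge per click is
$$\pi_0\hat\kappa_t+\pi_1\kappa^1_t+\pi_0(\kappa^0_t-\hat\kappa_t)=\pi_0\kappa^0_t+\pi_1\kappa^1_t .$$
The branches disagree only in a sampling round whose owner $l$ has $D_l=\{i\}$. There agent $i$ wins with bid $u$ exactly when $uL'_i>b_l\varphi_l(a_l)$. The round lies in block $a_l$, so $\hat\kappa_t=\kappa^0_t$. Thus each branch again charges its own critical bid, and the mechanism is admissible.

Branch 1 adds at most 1 to the regret. For branch 0, the sampling positions are fixed before Phase 3, so the clean event applies to the Phase 3 averages. On that event $\mu_i\in[L'_i,U'_i]$ for all $i$. The losses are as follows.

- Phase 1 loses at most $nq^6$.
- Phase 2 has at most $nq^8$ rounds, each losing $O(\lambda q^{-3})$.
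- There are at most $nq^{10}$ sampling rounds. The winner $m$ of such a round has $b_mV_m\ge\max_ib_iL'_i$, so by (9) it loses at most $8\eta=8\lambda q^{-4}$.
- Any other round in cycle $c+1$, with $c\ge1$, loses at most $2\lambda/\sqrt c$. There are at most $q^{10}$ cycles of $nq$ rounds. Including the first cycle, the total is at most $nq(1+4\lambda q^5)$.

The sum is $O(\lambda nq^6)$, and $q\le2(T/n)^{1/11}$. ∎

*Remark.* The correction in branch 1 can exceed the bid. Mechanism 2 is individually rational for every click realization in expectation over the coin, but not universally.

## 6. Lower bounds

The lower bounds allow the time and bias of each toss to be chosen adaptively. They assume neither pointwise monotonicity nor any bound on realized payments.

**Theorem 6.1.** *Let $2\le n\le T$, and consider an admissible mechanism.*

*(a) If it tosses at most $r$ fair coins, its regret is $\Omega\big(2^{-r/3}n^{1/3}T^{2/3}/\log T\big)$.*

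*(b) If it tosses at most one coin, of any bias, its regret is $\Omega\big(n^{4/11}T^{6/11}/\log T\big)$.*

We first extract from the payments an estimate, in every round, of the best rival's click-through rate. Only branches that show agent 1 in that round contribute to it. Low regret makes the estimates accurate, and accuracy requires many samples. We then bound how many samples the branches can collect.

### 6.1 Payments as estimates

Let $R$ be the larger of 1 and the regret, and put $Q=2R(1+\ln T)$. Since regret is $\Omega(\sqrt{nT})$, it suffices to bound $R$ from below. If $Q>T/64$, both parts of the theorem hold. So assume $Q\le T/64$.

Pad each execution with unused fair tosses, so that there are exactly $2^r$ branches. From now on, branches are run on the bid vector $(1,\dots,1)$. Let $H^s_t$ be the history of branch $s$ before round $t$.

Let $x_t(u;\rho)$ be the probability of showing agent 1 in round $t$ under bids $(u,1,\dots,1)$. It depends only on entries of $\rho$ before round $t$. Define
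$$\hat\theta_t(\rho)=1-\int_0^1x_t(u;\rho)\,du .$$

**Lemma 6.2.** *There are functions $g_{s,t}$ such that, for every $\rho$,*
$$1-\hat\theta_t=\sum_s g_{s,t}(H^s_t).$$
*Moreover, $g_{s,t}(H^s_t)=0$ whenever branch $s$ does not show agent 1 in round $t$.*

*Proof.* For $c\in\{0,1\}$, let $\rho^c$ agree with $\rho$ before round $t$, have $\rho^c_1(t)=c$, and be zero elsewhere. Then
$$x_t(u;\rho)=\mathcal A_1(u,1,\dots,1;\rho^1)-\mathcal A_1(u,1,\dots,1;\rho^0).$$
In particular, $x_t$ is a difference of monotone functions of $u$, so it is integrable. By (1), $1-\hat\theta_t$ is the difference between agent 1's expected utilities on $\rho^1$ and $\rho^0$ when her value and bid are 1.

Expected utility is a sum over branches of the branch's probability times the utility in that branch. Each term is a function of that branch's complete history. Its history on $\rho^c$ is determined by $H^s_t$ and $c$. If the branch does not show agent 1 in round $t$, that history does not depend on $c$. Let $g_{s,t}$ be the difference between the two terms for branch $s$. ∎

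**Lemma 6.3.** *If $\mu_1=1$ and $\theta=\max_{l\ge2}\mu_l$, then $\mathbb E\sum_t|\hat\theta_t-\theta|\le Q$.*

*Proof.* Take bids $(u,1,\dots,1)$. If $u>\theta$, a round without agent 1 loses at least $u-\theta$. If $u<\theta$, a round with her loses $\theta-u$. Hence
$$\mathbb E\sum_t\big|x_t(u;\rho)-\mathbf 1_{\{u>\theta\}}\big|\le\min\{T,\ R/|u-\theta|\}.$$
Integrate over $u\in(0,1]$. The left side becomes at least $\mathbb E\sum_t|\hat\theta_t-\theta|$. The right side becomes at most $2\int_0^1\min\{T,R/z\}\,dz\le2(1+R\ln T)\le Q$. ∎

Write $\Pr_\theta$ for the instance $\mu=(1,\theta,\dots,\theta)$. Let $N$ be the number of pairs $(s,t)$ such that branch $s$ does not show agent 1 in round $t$.

We use two standard facts. Pinsker's inequality says that $\mathrm{KL}\ge2\,\mathrm{TV}^2$. Also, if a procedure reads independent entries adaptively, the relative entropy between its transcripts on two instances is the sum, over rows, of the expected number of entries read on the first instance times the relative entropy of one entry. For Bernoulli means $\alpha,\beta\in[\frac14,\frac34]$, the latter is at most $\frac{16}3(\alpha-\beta)^2$.

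**Lemma 6.4.** *Let $\theta\in[\frac14,\frac12]$. If $\Pr_\theta[N\le K]\ge\frac12$, then $K=\Omega(nT^2/Q^2)$.*

*Proof.* Let $\Delta=16Q/T\le\frac14$. Consider an observer who simulates all branches on the same table. She gives up just before the number of entries she has read outside row 1 would exceed $K$. If she finishes, she knows $\bar\theta=\frac1T\sum_t\hat\theta_t$, by Lemma 6.2. Let $E$ be the event that she finishes and $\bar\theta\le\theta+\Delta/2$.

Lemma 6.3 and Markov's inequality give $\Pr_\theta[E]\ge\frac12-\frac18$. If one rate $\mu_l$, with $l\ge2$, is raised to $\theta+\Delta$, they show that $E$ has probability at most $\frac18$. The two transcript distributions are therefore at total variation distance at least $\frac14$.

Let $N_l$ be the number of entries she reads in row $l$. The two facts above give $\frac18\le\frac{16}3\Delta^2\,\mathbb E_\theta[N_l]$. Summing over $l\ge2$ yields $K\ge3(n-1)/(128\Delta^2)$. ∎

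### 6.2 Fair coins

*Proof of Theorem 6.1(a).* Take $\theta=\frac12$. Each branch has probability $2^{-r}$, and each round without agent 1 loses $\frac12$. So $\mathbb E_\theta[N]\le2^{r+1}R$, and Lemma 6.4 applies with $K=2^{r+2}R$. Since $R\le Q$, we get $Q^3=\Omega(2^{-r}nT^2)$. ∎

### 6.3 One biased coin

A biased coin can make branch 1 so unlikely that its own losses are negligible. We therefore need a different limit on its exploration. Whenever it explores, the estimate $\hat\theta_t$ comes from branch 0 alone. Branch 0 cannot locate $\theta$ within a window of width about $R^{-1/2}$, so on some instance few of its estimates are accurate.

*Proof of Theorem 6.1(b).* Let branch 0 take the likelier outcome of the toss. Its probability is at least $\frac12$ on every table. Let $N^s$ count the rounds in which branch $s$ does not show agent 1, so that $N=N^0+N^1$. For $\theta\le\frac12$,
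$$\mathbb E_\theta[N^0]\le4R. \tag{11}$$

Put $\omega=1/(32\sqrt R)$ and $J=[\frac14,\frac14+\omega]$. For $\theta\in J$, compare the histories of branch 0 under $\Pr_{1/4}$ and $\Pr_\theta$. By (11), their relative entropy is at most $4R\cdot\frac{16}3\omega^2=\frac1{48}$. So their total variation distance is less than $\frac18$.

Let $\psi_t=1-g_{0,t}(H^0_t)$. For a tolerance $W>0$, define
$$Z(\theta)=\big|\{t:|\psi_t-\theta|\le W\}\big|,\qquad Y(\theta)=\big|\{t:|\hat\theta_t-\theta|>W\}\big| .$$
By Lemma 6.2, $\hat\theta_t=\psi_t$ in every round counted by $N^1$. Hence $N^1\le Z(\theta)+Y(\theta)$.

On every table, $\int_JZ(\theta)\,d\theta\le2WT$. So we can fix $\theta\in J$ with $\mathbb E_{1/4}[Z(\theta)]\le2WT/\omega$. Under $\Pr_\theta$, Markov's inequality now gives three bounds.

- $Z(\theta)>16WT/\omega$ has probability at most $\frac18+\frac18$. Here we use that $Z(\theta)$ depends only on the history of branch 0.
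- $Y(\theta)>8Q/W$ has probability at most $\frac18$, by Lemma 6.3.
- $N^0>32R$ has probability at most $\frac18$, by (11).

Choose $W=Q^{1/2}T^{-1/2}R^{-1/4}$, and recall that $1\le R\le Q\le T$. With probability at least $\frac12$,
$$N\le32R+512\,WT\sqrt R+8Q/W=O\big(T^{1/2}Q^{3/4}\big).$$
Lemma 6.4 gives $T^{1/2}Q^{3/4}=\Omega(nT^2/Q^2)$. That is, $Q=\Omega(n^{4/11}T^{6/11})$. ∎

*Proof of Theorems 1.1 and 1.2.* The lower bounds follow from Theorem 6.1 and the $\Omega(\sqrt{nT})$ bound for all allocation rules. The upper bounds for biased coins are Theorems 4.5(a) and 5.2. For $r\ge2$ fair coins, use Theorem 4.5(b). For no coins or one fair coin, use the deterministic mechanism cited in Section 3. ∎

## 7. Open questions

**Three outcomes.** For fixed $n$, a random seed with one, two or four possible values gives the optimal exponent $2/3$, $6/11$ or $1/2$, respectively. For three values we know only that it lies in $[1/2,6/11]$.

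**One coin.** Can regret $\tilde O(T^{6/11})$ be combined with universal individual rationality? Also, our bounds for one coin match in $T$ up to logarithms but differ by a factor of $n^{1/11}$. We do not know the correct dependence on $n$.

**Adversarial clicks.** Mechanism 1 is truthful for every click realization, but its regret analysis needs stochastic clicks. How many coins of arbitrary bias are needed for a truthful mechanism with the adversarial regret bound of Hu and Simchi-Levi [2026]?

## References

A. Archer, C. Papadimitriou, K. Talwar, and É. Tardos. 2004. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics* 1, 129–150.

A. Archer and É. Tardos. 2001. Truthful mechanisms for one-parameter agents. In *IEEE FOCS*, 482–491.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1), 48–77.

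M. Babaioff, R. D. Kleinberg, and A. Slivkins. 2015. Truthful mechanisms with implicit payment computation. *J. ACM* 62(2). Preliminary version in *ACM EC* 2010. arXiv:1004.3630.

M. Babaioff, Y. Sharma, and A. Slivkins. 2014. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.* 43(1), 194–230.

R. Cosson and L. Massoulié. 2024. Barely random algorithms and collective metrical task systems. arXiv:2403.11267.

N. Devanur and S. M. Kakade. 2009. The price of truthfulness for pay-per-click auctions. In *ACM EC*, 99–106.

H. Hu and D. Simchi-Levi. 2026. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604.

O. V. Lepski. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

R. B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6, 58–73.

N. Reingold, J. Westbrook, and D. D. Sleator. 1994. Randomized competitive algorithms for the list update problem. *Algorithmica* 11, 15–32.

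C. Wilkens and B. Sivan. 2012. Single-call mechanisms. In *ACM EC*. arXiv:1011.6134.
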